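\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pinv}{p_{\rm inv}}
\newcommand{\psv}{p_{\rm sv}}
\newcommand{\peig}{p_{\rm eig}}

\title{The Precision Required by the Bidiagonal Decomposition of Generalized Pascal Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the number of digits of the bidiagonal decomposition that are needed to compute with generalized Pascal matrices of order $n+1$. Fix any real parameters for which the lattice path matrices are nonsingular and cannot be made totally positive by changing signs of rows and columns. Then $\Theta(n)$ digits of the decomposition are needed to determine the singular values, although $O(\log n)$ digits of the parameters suffice. Eigenvalues and inverses are also treated. For the inverse of the triangular matrix $P_{n,\lambda}[x]$, with $x/\lambda$ bounded away from the integers and $t=n-|x/\lambda|>1$, the number of digits has order $t$ if $x\lambda>0$ and order $t^3/n^2$ if $x\lambda<0$, up to an additive $O(\log n)$.
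\end{abstract}

\section{Introduction}

Many ill-conditioned matrices admit computations with high relative accuracy (HRA) once they are described by suitable data. HRA means that the relative error is at most $Ku$, where $u$ is the unit round-off and $K$ does not depend on $u$. A main example is given by the nonsingular \emph{totally positive} (TP) matrices, that is, those without negative minors. They are products of nonnegative bidiagonal matrices \cite{GP}, and Koev \cite{K1,K2} showed that this \emph{bidiagonal decomposition} yields their eigenvalues, singular values and inverses with HRA, with $K$ polynomial in the order.

The Pascal matrix was treated in this way in \cite{ADGP}. Delgado, Orera and Pe\~na \cite{DOP} found the bidiagonal decompositions of two wider families: the generalized triangular Pascal matrices $P_{n,\lambda}[x]$ of \cite{BT} and the lattice path matrices $Lp_n(\alpha,\beta,\gamma)$ of \cite{Kim}. Their formulas do not require total positivity, but their guarantees of accuracy do. They also tested the method on $P_{n,1}[3/2]$, which is not TP, and for $n\le50$ they found it much more accurate than the standard routines. This raises the question of how far the method extends beyond total positivity.

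Earlier work gives sufficient conditions on the signs of the bidiagonal factors \cite{BP,Hu} and upper bounds for the errors in products of bidiagonal matrices \cite{Hi}. For matrices given by their entries, the sign patterns that always determine the singular values with HRA are characterized in \cite{D}. Such results do not decide our question, since the failure of a sign pattern says nothing about a particular matrix with that pattern. We know of no earlier lower bounds for the decompositions of \cite{DOP}.

In this paper we ask how many bits of each entry of the decomposition must be known in order to determine the answers within relative error $1/2$. For lattice path matrices with fixed real parameters and $\delta:=\alpha\beta+\gamma\ne0$, we prove the following as $n\to\infty$, where $c>0$ depends on the parameters.
\begin{center}
\begin{tabular}{lll}
\hline
 & $O(\log n)$ bits suffice & $cn$ bits are necessary\\
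\hline
singular values & $\alpha\beta\delta\ge0$ & $\alpha\beta\delta<0$\\
moduli of eigenvalues & $\alpha\beta=0$, or $\alpha\beta>0$ and $\delta>0$ & all other cases\\
entries of the inverse & $\alpha\beta/\delta\notin[-1,0)$ & $-1<\alpha\beta/\delta<0$\\
\hline
\end{tabular}
\end{center}
So, for singular values and eigenvalues, the decomposition fails at \emph{every} choice of parameters that does not reduce to a TP or triangular matrix. For singular values the order $n$ is sharp, and most small perturbations of the pivots cause the failure. The loss is due to the decomposition: the singular values are well conditioned functions of the three parameters.

For the inverse of $P_{n,\lambda}[x]$, with $x/\lambda$ bounded away from the integers, we obtain matching bounds that are uniform in the parameters. Up to signs, such a matrix is TP exactly when $t:=n-|x/\lambda|\le1$. Beyond this threshold the number of bits lost to cancellation has order $t$ if $x\lambda>0$, but only $t^3/n^2$ if $x\lambda<0$, up to additive constants. In the second case the accuracy of the TP range persists in a window of width $n^{2/3}$.

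Section 2 contains the definitions and some general lemmas. Section 3 proves the results, first for triangular matrices and then for lattice path matrices. Section 4 evaluates the bounds in two examples, and Section 5 gives the conclusions.

\section{Basic definitions and auxiliary results}

Matrices are real of order $N=n+1\ge3$, with indices $0,\ldots,n$. Absolute values and inequalities are entrywise, and $\|\cdot\|$ is the spectral norm. We write $D_r=\diag(1,r,\ldots,r^n)$ and $J=D_{-1}$. Singular values $\sigma_1,\ldots,\sigma_N$ and eigenvalues $\lambda_1,\ldots,\lambda_N$ are listed by decreasing modulus. If $C_k(X)$ is the $k$th compound of $X$, then
\[
\Pi_k(X):=\sigma_1\cdots\sigma_k\quad\text{and}\quad \Lambda_k(X):=|\lambda_1\cdots\lambda_k|
\]
are the norm and the spectral radius of $C_k(X)$.

An array $B=(B_{ij})$ with nonzero diagonal represents the matrix
\begin{equation}\label{BD}
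M(B)=F_n\cdots F_1\,\diag(B_{00},\ldots,B_{nn})\,G_1\cdots G_n .
\end{equation}
Here $F_k$ and $G_k$ have unit diagonal, $(F_k)_{r,r-1}=B_{r,r-k}$ and $(G_k)_{r-1,r}=B_{r-k,r}$ for $k\le r\le n$, and their other entries are zero. The $B_{ii}$ are the \emph{pivots}. For the matrices $A$ studied below, $\mathcal{BD}(A)$ denotes the array found in \cite{DOP}, which satisfies $M(\mathcal{BD}(A))=A$.

\begin{defn}
An array $\widetilde B$ is an \emph{$\varepsilon$-perturbation} of $B$ if $|\widetilde B-B|\le\varepsilon|B|$. Let $\tau$ be the supremum of the $\varepsilon\in[0,1/2]$ such that every $\varepsilon$-perturbation changes each singular value of $M(B)$ by at most half of its modulus. We define $\psv=\log_2(1/\tau)$. We define $\peig$ in the same way for the ordered moduli of the eigenvalues, and $\pinv$ for the entries of the inverse.
\end{defn}

Lower bounds for these numbers do not depend on an algorithm. They concern any method whose only information about the matrix is an approximation of $B$ with a given entrywise relative error.

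Moving diagonal matrices through the factors of \eqref{BD} gives two scaling rules.
\begin{itemize}
\item[(S1)] For $rs\neq0$, the array of $D_rM(B)D_s$ is obtained by multiplying $B_{ij}$ by $r$ if $i>j$, by $s$ if $i<j$, and by $(rs)^i$ if $i=j$. This correspondence preserves $\varepsilon$-perturbations.
\item[(S2)] For nonsingular $E=\diag(e_i)$, the array of $EM(B)$ is obtained by multiplying $B_{ij}$ by $e_i/e_{i-1}$ if $i>j$, and by $e_i$ if $i=j$.
\end{itemize}

The next result is due to Koev. We include its short proof.

\begin{lem}[cf. \cite{K1}]\label{koev}
If $B\ge0$, then $\psv=O(\log n)$ and $\peig=O(\log n)$.
\end{lem}
\begin{proof}
By the Cauchy--Binet formula, every minor of $M(B)$ is a polynomial with nonnegative coefficients and of degree at most one in each $B_{ij}$. So an $\varepsilon$-perturbation multiplies the entries of $C_k(M(B))\ge0$ by factors between $(1-\varepsilon)^{N^2}$ and $(1+\varepsilon)^{N^2}$. The same then holds for $\Pi_k$ and $\Lambda_k$. Take quotients for consecutive values of $k$.
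\end{proof}

Let us now consider the inverse. Since $(F_k^{-1})_{ij}=(-1)^{i-j}\prod_{r=j+1}^i(F_k)_{r,r-1}$, the matrix $L=F_n\cdots F_1$ satisfies
\begin{equation}\label{Linv}
(L^{-1})_{ij}=(-1)^{i-j}\sum_{j+1\ge k_{j+1}\ge\cdots\ge k_i\ge1}\ \prod_{r=j+1}^iB_{r,r-k_r},\qquad i>j,
\end{equation}
and a similar formula holds for the upper factors. Thus $(M(B)^{-1})_{ij}$ is a sum of terms, each formed by at most $2n$ off-diagonal entries of $B$ and the reciprocal of a pivot. The sum of their absolute values is $W_{ij}$, where $W=|M(|B|)^{-1}|$. We define the \emph{cancellation factor}
\[
\kappa=\max_{W_{ij}\ne0}\frac{W_{ij}}{|(M(B)^{-1})_{ij}|}\in[1,\infty].
\]
If $(2n+1)\varepsilon\le1/2$, an $\varepsilon$-perturbation changes each term by a relative amount of at most $2(2n+1)\varepsilon$. Hence
\begin{equation}\label{pk}
\pinv\le\log_2\kappa+\log_2(8n+4).
\end{equation}

\begin{rem}\label{alg}
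When the inverse is computed by substitution with the factors of \eqref{BD}, each term suffers $O(n)$ rounding errors. To first order in $u$, the entries are then obtained from $B$ with relative error $O(n\kappa u)$ (cf. \cite{Hi}).
\end{rem}

The following lemma shows that a random perturbation of the pivots erases the effect of their signs on the geometric means of the largest singular values, up to a factor polynomial in $N/\varepsilon$. Anti-concentration of multiaffine polynomials is used in a similar spirit in \cite{BPZ}, for noisy Toeplitz matrices.

\begin{lem}\label{noise}
Let $L$ and $U$ be nonsingular TP matrices, $D=\diag(d_i)$ nonsingular, and $0<\varepsilon<1$. Let $E=\diag(1+\varepsilon\xi_i)$, with the $\xi_i$ independent and uniform on $[-1,1]$. With probability at least $1-1/N$,
\[
\frac{\varepsilon}{16N^3}\le\left(\frac{\Pi_k(LDEU)}{\Pi_k(L|D|U)}\right)^{1/k}\le1+\varepsilon\qquad\text{for all }k=1,\ldots,N.
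\]
\end{lem}
\begin{proof}
The upper bound follows from $|C_k(LDEU)|\le(1+\varepsilon)^kC_k(L|D|U)$. For the lower bound, take unit vectors $v,w$ with $v^TC_k(L|D|U)w=\Pi_k(L|D|U)$. By the Cauchy--Binet formula,
\[
f(\xi):=v^TC_k(LDEU)w=\sum_{|S|=k}c_S\prod_{i\in S}(1+\varepsilon\xi_i),\qquad \sum_S|c_S|\ge\Pi_k(L|D|U).
\]
Choose $S$ with $|c_S|\ge N^{-k}\Pi_k(L|D|U)$ and fix the $\xi_i$ with $i\notin S$. Then $f$ is affine in each of the other $k$ variables, and the coefficient of their product is $\varepsilon^kc_S$. For real $y,z$ we have $\mathbb E|y\xi_i+z|^{-1/2}\le2|y|^{-1/2}$. Applying this $k$ times gives $\mathbb E|f|^{-1/2}\le2^k|\varepsilon^kc_S|^{-1/2}$. By Markov's inequality, the event $|f|<(16N^2)^{-k}\varepsilon^k|c_S|$ has probability at most $(2N)^{-k}$. These probabilities add up to at most $1/N$, and $\Pi_k(LDEU)\ge|f|$.
\end{proof}

Finally, let $P[x]$ be the lower triangular matrix with entries $\binom ijx^{i-j}$. It is TP for $x\ge0$. It equals $\exp(xH)$, where $H$ has subdiagonal $1,\ldots,n$ and is zero elsewhere \cite{CV}. We shall use that
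\begin{equation}\label{group}
P[x]P[y]=P[x+y],\qquad D_rP[x]=P[rx]D_r,\qquad \|P[x]\|\le e^{n|x|}.
\end{equation}

\section{Required precision for generalized Pascal matrices}

\subsection{Generalized triangular Pascal matrices}

The lower triangular matrix $P_{n,\lambda}[x]$ has entries $\binom ij\prod_{l=0}^{i-j-1}(x+l\lambda)$. By the characterization of total positivity in \cite[Section 3.1]{DOP}, this matrix or $JP_{n,\lambda}[x]J=P_{n,-\lambda}[-x]$ is TP, except when
\begin{equation}\label{hyp}
\lambda\ne0,\qquad \mu:=x/\lambda\notin\mathbb Z,\qquad t:=n-|\mu|>1.
\end{equation}
Under \eqref{hyp}, it is proved there that $B=\mathcal{BD}(P_{n,\lambda}[x])$ is lower triangular with unit diagonal and, with our indices,
\begin{equation}\label{BDP}
B_{ij}=x+(i-2j-1)\lambda,\qquad i>j.
\end{equation}

We shall read \eqref{Linv} as a sum over tilings, as in Euler's rule for continuants. A \emph{tiling} of a list of numbers is a partition into single positions (monomers) and pairs of adjacent positions (dominoes). Its \emph{weight} is the product of the numbers at the monomers.

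\begin{lem}\label{tile}
If $y_1,\ldots,y_{m+2j}$ is an arithmetic progression, then its tilings with $m$ monomers and $j$ dominoes have total weight $\binom{m+j}{j}y_{j+1}\cdots y_{j+m}$.
\end{lem}
\begin{proof}
This is clear if $m=0$ or $j=0$. Otherwise we remove the last tile and use induction. The total weight is
\[
y_{j+1}\cdots y_{j+m-1}\left[\binom{m+j-1}{j}y_{m+2j}+\binom{m+j-1}{j-1}y_j\right],
\]
and the result follows from $my_{m+2j}+jy_j=(m+j)y_{j+m}$.
\end{proof}

\begin{thm}\label{tri}
Assume \eqref{hyp}, and let $\theta$ be the distance from $\mu$ to $\mathbb Z$. There are absolute constants $c,C>0$ such that the array \eqref{BDP} has the following properties.
\begin{itemize}
\item[i)] $\log_2\kappa-1\le\pinv\le\log_2\kappa+\log_2(8n+4)$.
\item[ii)] If $x\lambda>0$, then $ct-C\le\log\kappa\le Ct+\log(1/\theta)$.
\item[iii)] If $x\lambda<0$, then $ct^3/n^2-C\le\log\kappa\le Ct^3/n^2+\log(1/\theta)$. If in addition $t\le n/2$, then $\log\kappa\le8t^3/n^2$.
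\end{itemize}
\end{thm}
\begin{proof}
By (S1) we may take $\lambda=1$ and $x=\mu$. Let $i>j$ and $m=i-j$, and let $w_{ij}$ be the modulus of the $(i,j)$ entry of the inverse. The factors in \eqref{Linv} are $\mu+\nu_r$, with $\nu_r=2k_r-r-1$. The conditions on the $k_r$ say exactly that
\[
j-\nu_{j+1},\qquad \nu_r-\nu_{r+1}-1\quad(j<r<i),\qquad \nu_i-(1-i)
\]
are even and nonnegative. So the $\nu_r$ are the monomers of a tiling of $1-i,\ldots,j$ with $j$ dominoes. For $1\le l\le i+j$, put
\[
y_l=\mu-i+l\quad\text{if }\mu>0,\qquad y_l=|\mu|-j-1+l\quad\text{if }\mu<0 .
\]
In the second case we have reversed the list and changed all its signs. In both cases $W_{ij}$ is the sum of the absolute weights of the tilings of $y_1,\ldots,y_{i+j}$ with $m$ monomers, and Lemma \ref{tile} gives
\begin{equation}\label{w}
w_{ij}=\binom im|y_{j+1}\cdots y_{j+m}|>0 .
\end{equation}

\emph{Proof of i).} The upper bound is \eqref{pk}. For the lower bound, choose $i>j$ with $W_{ij}=\kappa w_{ij}$. Since $\nu_r$ decreases with $r$, the negative factors of a term of \eqref{Linv} come from consecutive rows $i,i-1,\ldots$ of $B$. For every $r$, multiply the negative entries in row $r$ of $B$ by $1+\varepsilon$ if $i-r$ is even, and by $(1+\varepsilon)^{-1}$ otherwise. The terms with an even number of negative factors do not change. The others are multiplied by $1+\varepsilon$, and their absolute values add up to at least $(W_{ij}-w_{ij})/2$. So the entry has a relative change of at least $\varepsilon(\kappa-1)/2$. Hence $\tau\le\min\{1/2,1/(\kappa-1)\}\le2/\kappa$.

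\emph{Lower bounds in ii) and iii).} Take $i=n$ and $0\le g\le j$. Keep only the tilings that begin with $g$ dominoes, and apply the triangle inequality and Lemma \ref{tile} to the rest of the list. This gives
\begin{equation}\label{low}
\kappa\ge\frac{\binom{n-g}m}{\binom nm}\,\frac{|y_{j+g+1}\cdots y_{j+g+m}|}{|y_{j+1}\cdots y_{j+m}|}.
\end{equation}
Since $\kappa\ge1$, we may assume that $t\ge16$.

Let $\mu>0$. Put $T=n-\lfloor\mu\rfloor\ge t$, $h=\lfloor T/16\rfloor$, $g=8h$ and $j=T-h$, so that $m=\lfloor\mu\rfloor+h$. The right side of \eqref{low} equals
\[
\prod_{l=1}^g\frac{(j-g+l)(\mu+l)}{(n-g+l)\,|\mu-m+l|}.
\]
Here we have
\[
\frac{\mu+l}{n-g+l}\ge\frac{l}{T-g+l},\qquad \frac{j-g+l}{T-g+l}\ge\frac78,
\]
and $\prod_{l=1}^g|\mu-m+l|\le(h-1)!\,(g-h+1)!$ because $-h<\mu-m<1-h$. Therefore $\kappa\ge(7/8)^{8h}\binom{8h}{h-1}\ge3^{-h}8^{h-1}$.

Let $\mu<0$. Put $m=g=\lfloor t/3\rfloor$ and $j=n-m$. With $X_l=j+1+l$ and $Y_l=|\mu|+l$, the right side of \eqref{low} equals
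\[
\prod_{l=0}^{m-1}\frac{(X_l-g)(Y_l+g)}{X_lY_l}=\prod_{l=0}^{m-1}\left(1+\frac{m(t+1-2m)}{X_lY_l}\right).
\]
Since $X_l,Y_l\le n$, we get $\kappa\ge(1+m^2/n^2)^m\ge e^{m^3/(2n^2)}$.

\emph{Upper bounds in ii) and iii).} For $l\ge2$, the $l$th smallest modulus among the elements of $\mu+\mathbb Z$ is at least $(l-1)/2\ge l/4$. So any $k$ consecutive terms satisfy
\begin{equation}\label{cons}
|y_{r+1}\cdots y_{r+k}|\ge\theta\,k!\,4^{-k}.
\end{equation}
There are $\binom im$ tilings and $|y_l|\le2n$. Hence $W_{ij}/w_{ij}\le(8n)^m/(\theta\,m!)\le e^{8n}/\theta$. This settles ii) for $t>n/4$ and iii) for $t>n/2$.

For smaller $t$, let $s$ be the number of negative $y_l$. We may assume $s\ge1$, as otherwise $W_{ij}=w_{ij}$. Since $y_1\ge1-t$, we have $s\le t$, and $|y_l|\le t$ for $l\le s$. Let $Z_r(\zeta)$ be the total weight of all tilings of $\zeta y_{r+1},\ldots,\zeta y_{i+j}$, with $Z_{i+j}=1$ and $Z_{i+j+1}=0$. Define $V_r(\zeta)$ in the same way with $|y_l|$ in place of $y_l$. Then
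\[
Z_{r-1}=\zeta y_rZ_r+Z_{r+1},\qquad V_{r-1}=\zeta|y_r|V_r+V_{r+1}.
\]
Taking moduli and inequalities of polynomials coefficientwise, we obtain for $1\le r\le s$
\[
V_{r-1}+V_r\le(1+t\zeta)(V_r+V_{r+1}),\qquad |Z_r|+|Z_{r+1}|\le(1+t\zeta)(|Z_{r-1}|+|Z_r|).
\]
Moreover $V_r=Z_r$ for $r\ge s$. Going from $0$ to $s$ with the first inequality and back with the second gives
\[
V_0\le(1+t\zeta)^{2s}(|Z_0|+|Z_1|).
\]
Let $z_k$ be the coefficient of $\zeta^k$ in $|Z_0|+|Z_1|$. The two polynomials have opposite parities, so $z_m=w_{ij}$ and
\begin{equation}\label{sum}
\frac{W_{ij}}{w_{ij}}\le\sum_{q=0}^{\min\{m,2s\}}\binom{2s}q t^q\,\frac{z_{m-q}}{z_m}.
\end{equation}
Put $q'=\lceil q/2\rceil$ and $q''=\lfloor q/2\rfloor$. Lemma \ref{tile}, applied to $Z_0$ for even $q$ and to $Z_1$ for odd $q$, gives $z_{m-q}=\binom{i-q'}{j+q''}|y_{j+q'+1}\cdots y_{i-q''}|$. Thus
\begin{equation}\label{quot}
\frac{z_{m-q}}{z_m}=\frac{m!}{(m-q)!}\cdot\frac{(i-q')!}{i!}\cdot\frac{j!}{(j+q'')!}\cdot\frac1{|y_{j+1}\cdots y_{j+q'}|\,|y_{i-q''+1}\cdots y_i|}.
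\end{equation}

Let $\mu<0$ and $t\le n/2$. From $s\ge1$ we get $j>|\mu|$, and so $m<t$. The first fraction in \eqref{quot} is at most $t^q$. The other three form the reciprocal of a product of $2q$ numbers, each at least $|\mu|\ge n/2$. So \eqref{sum} is at most $(1+4t^2/n^2)^{2t}\le e^{8t^3/n^2}$.

Let $\mu>0$ and $t\le n/4$. As $m\le i$, the product of the first two fractions in \eqref{quot} is at most $n^{q''}$. The third is at most $1/q''!$. Since $q''\le t$ and $y_i=\mu$, the numbers $y_{i-q''+1},\ldots,y_i$ are at least $n/2$. With \eqref{cons} we obtain
\[
\frac{z_{m-q}}{z_m}\le\frac{2^{q''}4^{q'}}{\theta\,q'!\,q''!}\le\frac{8^q}{\theta\,q!}.
\]
So \eqref{sum} is at most $4^te^{8t}/\theta$.
\end{proof}

Theorem \ref{tri} and Remark \ref{alg} show how far one can go beyond the TP range.

\begin{cor}
Let $x$ and $\lambda$, possibly depending on $n$, satisfy \eqref{hyp} with $\theta$ bounded away from zero.
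\begin{itemize}
\item[i)] If $x\lambda>0$, then $\pinv=O(\log n)$ if and only if $t=O(\log n)$.
\item[ii)] If $x\lambda<0$, then $\pinv=O(\log n)$ if and only if $t=O(n^{2/3}\log^{1/3}n)$. Moreover, $\kappa$ is bounded if and only if $t=O(n^{2/3})$, and then the inverse is computed from \eqref{BDP} with entrywise relative error $O(nu)$, to first order in $u$.
\item[iii)] If $x$ and $\lambda$ are fixed, then $\pinv=\Theta(n)$.
\end{itemize}
\end{cor}

\subsection{Lattice path matrices}

The entries of $Lp_n(\alpha,\beta,\gamma)$ are given by $k_{0j}=\alpha^j$, $k_{i0}=\beta^i$ and $k_{ij}=\alpha k_{i,j-1}+\beta k_{i-1,j}+\gamma k_{i-1,j-1}$. We assume that $\delta=\alpha\beta+\gamma\ne0$ and denote this matrix by $A(\alpha,\beta;\delta)$. The recurrence is equivalent to
\begin{equation}\label{gf}
\sum_{i,j\ge0}k_{ij}z^iw^j=\frac1{(1-\beta z)(1-\alpha w)-\delta zw}.
\end{equation}
Expanding in powers of $\delta$ gives the factorization of \cite{Kim},
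\begin{equation}\label{LDU}
A(\alpha,\beta;\delta)=P[\beta]D_\delta P[\alpha]^T .
\end{equation}
The array $\mathcal{BD}(A)$ has $\beta$ below the diagonal, $\alpha$ above it, and pivots $\delta^i$ \cite[Section 3.2]{DOP}. (It is stated there with $\alpha$ and $\beta$ interchanged, which does not affect our results.) By \eqref{group},
\begin{equation}\label{scale}
D_rA(\alpha,\beta;\delta)D_s=A(s\alpha,r\beta;rs\delta).
\end{equation}
In this subsection the parameters are fixed. The positive constants $c,C$ may depend on them and may change from line to line.

The main step is to show that changing the sign of $\delta$ always causes exponential cancellation. For small parameters this cannot be detected in the norm, and we need a compound of order proportional to $n$.

\begin{prop}\label{gap}
Let $a,b,d>0$ and $A^\pm=A(a,b;\pm d)$. There is $c>0$ such that, for every large $n$, some $k\ge1$ satisfies $\Pi_k(A^+)\ge e^{cnk}\,\Pi_k(A^-)$.
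\end{prop}
\begin{proof}
Put $Q_\delta(z,w)=(1-bz)(1-aw)-\delta zw$. Let $(r,s)$ maximize $rs$ on the compact set defined by
\[
0\le r,s\le1,\qquad br\le1,\qquad as\le1,\qquad drs\le(1-br)(1-as).
\]
Then $rs>0$, and so $br<1$ and $as<1$. If $|z|\le r$ and $|w|\le s$, then
\[
|(1-bz)(1-aw)|\ge(1-br)(1-as)\ge d|zw| .
\]
The first inequality is strict unless $(z,w)=(r,s)$, and $Q_{-d}(r,s)>0$. Therefore $Q_{-d}$ has no zeros on this closed bidisc, nor on a slightly larger one.

\emph{Case 1: $rs<1$.} We can choose $r'\in[r,1]$ and $s'\in[s,1]$, with $r's'>rs$, such that $Q_{-d}\ne0$ for $|z|\le r'$, $|w|\le s'$. Cauchy's estimate in \eqref{gf} gives
\begin{equation}\label{up}
\|A^-\|\le Cn(r's')^{-n}.
\end{equation}
By maximality, $drs=(1-br)(1-as)$. The derivatives of $\log\frac{drs}{(1-br)(1-as)}$ with respect to $\log r$ and $\log s$ are $X=1/(1-br)$ and $Y=1/(1-as)$. If $r<1$, then $X\ge Y$. Otherwise we could increase $\log r$ by a small $\eta$ and decrease $\log s$ by $\vartheta\eta$, with $X/Y<\vartheta<1$, and obtain a feasible point with a larger product. In the same way, $s<1$ implies $Y\ge X$.

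Take $l=\lfloor n/\max\{X,Y\}\rfloor$, $i=\lfloor lX\rfloor$ and $j=\lfloor lY\rfloor$, so that $l\le i,j\le n$. Keeping one term of the product \eqref{LDU}, we get
\[
A^+_{ij}\,r^is^j\ge\binom il(1-br)^l(br)^{i-l}\cdot\binom jl(1-as)^l(as)^{j-l}.
\]
Both factors are binomial probabilities at a bounded distance from the mean. By Stirling's formula, each is at least $cn^{-1/2}$. Moreover, either $r=1$ or $i=n-O(1)$, and either $s=1$ or $j=n-O(1)$. Hence $\|A^+\|\ge cn^{-1}(rs)^{-n}$. Together with \eqref{up}, this proves the result with $k=1$.

\emph{Case 2: $r=s=1$.} Now $a,b<1$ and $d\le(1-a)(1-b)$. Let $\delta=-d$ or $0<\delta<d$. In both cases $Q_\delta$ has no zeros on the closed unit bidisc. Let $T_\delta$ be the infinite matrix with generating function $1/Q_\delta$. Since
\[
Q_\delta(z,w)=(1-bz)(1-w\varphi(z)),\qquad \varphi(z)=a+\frac{\delta z}{1-bz},
\]
it acts on the Taylor coefficients of functions in the Hardy space $H^2$ by
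\[
T_\delta f=\frac{f\circ\varphi}{1-bz}=\delta^{-1/2}\sqrt{\varphi'}\,(f\circ\varphi).
\]
The map $\varphi$ sends the closed unit disc onto a disc in its interior, and $\varphi(1),\varphi(-1)$ are the ends of a diameter of that disc. There are $\rho=\rho(\delta)\in(0,1)$ and a real automorphism $\psi_1$ of the unit disc that maps $[-\rho,\rho]$ onto this diameter. Then $\varphi=\psi_1\circ(\rho\psi_2)$ for another automorphism $\psi_2$. As is well known, the operators $f\mapsto\sqrt{\psi_i'}\,(f\circ\psi_i)$ are unitary on $H^2$, by a change of variable on the unit circle. Hence
\[
\sigma_l(T_\delta)=|\delta|^{-1/2}\rho^{\,l-1/2},\qquad l\ge1.
\]
The invariance of the pseudohyperbolic distance under $\psi_1$ gives $\frac{2\rho}{1+\rho^2}=\frac{|\varphi(1)-\varphi(-1)|}{1-\varphi(1)\varphi(-1)}$, that is,
\[
\rho+\frac1\rho=\frac{(1-a^2)(1-b^2)+\delta^2-2ab\delta}{|\delta|}.
\]
The right side is smaller by $4ab$ at $\delta=d$ than at $\delta=-d$. So we can fix $d'\in(0,d)$ such that $\rho_+:=\rho(d')>\rho_-:=\rho(-d)$.

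As $A^-$ is a section of $T_{-d}$, we have $\sigma_l(A^-)\le C\rho_-^l$. By Cauchy's estimate, the entries of $T_{d'}$ are $O(\vartheta^{i+j})$ for some $\vartheta<1$. So $T_{d'}$ differs by $O(\vartheta^n)$ in norm from $A(a,b;d')$ bordered with zeros. Choose $\eta\in(0,1)$ with $\rho_+^\eta>\vartheta$, and put $k=\lfloor\eta n\rfloor$. For large $n$, Weyl's inequality gives $\sigma_l(A(a,b;d'))\ge c\rho_+^l$ for all $l\le k$. Finally, $C_k(A^+)\ge C_k(A(a,b;d'))\ge0$ by \eqref{LDU}. Therefore
\[
\frac{\Pi_k(A^+)}{\Pi_k(A^-)}\ge(c/C)^k(\rho_+/\rho_-)^{k(k+1)/2},
\]
and the result follows because $k+1\ge\eta n$.
\end{proof}

We can now determine the precision required by the singular values.

\begin{thm}\label{sv}
Let $A=A(\alpha,\beta;\delta)$, with fixed real parameters and $\delta\ne0$.
\begin{itemize}
\item[i)] If $\alpha\beta\delta\ge0$, then $\psv=O(\log n)$.
\item[ii)] If $\alpha\beta\delta<0$, then $\psv=\Theta(n)$. Moreover, there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $0<\varepsilon<1$. Let $\widetilde A$ be obtained by multiplying the pivots by independent factors uniform on $[1-\varepsilon,1+\varepsilon]$. With probability at least $1-1/N$,
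\begin{equation}\label{blow}
\max_l\ \sigma_l(\widetilde A)/\sigma_l(A)\ge\varepsilon e^{cn}.
\end{equation}
\end{itemize}
\end{thm}
\begin{proof}
We use (S1) and \eqref{scale} with $r,s\in\{1,-1\}$, which preserves singular values. In case i) the array can be made nonnegative, and Lemma \ref{koev} applies. In case ii) we may assume that $A=A^-$, with $(a,b,d)=(|\alpha|,|\beta|,|\delta|)$. Take $k$ from Proposition \ref{gap}. By Lemma \ref{noise}, with probability at least $1-1/N$,
\[
\Pi_k(\widetilde A)\ge\Big(\frac{\varepsilon}{16N^3}\Big)^k\Pi_k(A^+)\ge\Big(\frac{\varepsilon e^{cn}}{16N^3}\Big)^k\Pi_k(A).
\]
This gives \eqref{blow} with a smaller $c$, and hence $\psv\ge cn-1$.

Conversely, any $\varepsilon$-perturbation of the array produces a matrix $A+\Delta$ with $|\Delta|\le((1+\varepsilon)^{2n+1}-1)A^+$. The relative change of each singular value is at most $\|\Delta\|\,\|A^{-1}\|$. By \eqref{group} and \eqref{LDU}, $\|A^+\|\,\|A^{-1}\|\le e^{Cn}$. So $\psv=O(n)$.
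\end{proof}

The next result shows that this sensitivity is absent from the original parameters. In particular, for fixed parameters, $O(\log n)$ of their bits determine all singular values within relative error $1/2$.

\begin{prop}\label{par}
Let $\alpha\beta\delta\ne0$ and $\varepsilon\le1/4$, and suppose that $\alpha'/\alpha$, $\beta'/\beta$ and $\delta'/\delta$ lie in $[e^{-\varepsilon},e^\varepsilon]$. Then, for every $l$,
\[
\left|\log\frac{\sigma_l(A(\alpha',\beta';\delta'))}{\sigma_l(A(\alpha,\beta;\delta))}\right|\le n\varepsilon\,(3+4\min\{|\alpha|,|\beta|\}).
\]
\end{prop}
\begin{proof}
By transposition we may assume $|\beta|\le|\alpha|$. Put $s=\alpha'/\alpha$ and $r=\delta'/(s\delta)$. By \eqref{group}, \eqref{LDU} and \eqref{scale},
\[
A(\alpha',\beta';\delta')=P[\beta'-r\beta]\,D_r\,A(\alpha,\beta;\delta)\,D_s .
\]
We have $|\beta'-r\beta|\le(e^{2\varepsilon}-e^{-\varepsilon})|\beta|\le4\varepsilon|\beta|$. So the three outer factors, as well as their inverses, have norms at most $e^{4n\varepsilon|\beta|}$, $e^{2n\varepsilon}$ and $e^{n\varepsilon}$, respectively. Now apply $\sigma_l(XAY)\le\|X\|\sigma_l(A)\|Y\|$ in both directions.
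\end{proof}

For the eigenvalues the favourable region is smaller.

\begin{thm}\label{eig}
Let $A=A(\alpha,\beta;\delta)$, with fixed real parameters and $\delta\ne0$. If $\alpha\beta=0$, or if $\alpha\beta>0$ and $\delta>0$, then $\peig=O(\log n)$. In all other cases $\peig\ge cn$ for some $c>0$ and all large $n$.
\end{thm}
\begin{proof}
If $\alpha\beta=0$, every perturbed matrix is triangular and its eigenvalues are its pivots. Otherwise put $a=\sqrt{|\alpha\beta|}$, $d=|\delta|$ and $P=P[a]$. Using (S1) with $rs=1$, which is a similarity, we may assume that $\alpha=a$ and $\beta=\pm a$. Then $A$ is one of $A^\pm=PD_{\pm d}P^T$ or $JA^\pm$. Let $0<\varepsilon\le1/8$.

If $\alpha\beta>0$ and $\delta>0$, then $A=A^+$ and Lemma \ref{koev} applies.

If $\alpha\beta>0$ and $\delta<0$, then $A=A^-$ is symmetric and remains so when the pivots are perturbed. The moduli of its eigenvalues are its singular values, and \eqref{blow} applies.

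If $\alpha\beta<0$ and $\delta<0$, then $A=JA^+$. Let $E$ be as in Lemma \ref{noise}. By (S2), $E^{-1}A$ comes from a $4\varepsilon$-perturbation. Put $a'=-a/\sqrt d$ and $Z=D_{1/\sqrt d}P^{-1}=P[a']D_{1/\sqrt d}$. The inverse of $E^{-1}A$ is $Z^TZJE$, which is similar to
\[
ZJEZ^T=P[a']\,D_{-1/d}E\,P[a']^T .
\]
This is the symmetric matrix $A(a',a';-1/d)$ with perturbed pivots. By \eqref{blow}, for some $E$ one of the ordered moduli of the eigenvalues of $A$ is divided by at least $\varepsilon e^{cn}$.

If $\alpha\beta<0$ and $\delta>0$, then $A=JA^-$, so $\Lambda_k(A)\le\Pi_k(A^-)$. For $|h|\le\varepsilon$, the matrix
\[
A_h=(J+hI)P(J+hI)D_dP^T
\]
comes from a $4\varepsilon$-perturbation, again by (S2). Take $k$ from Proposition \ref{gap}. The polynomial $h\mapsto\tr C_k(A_h)$ has degree $2k$. Its leading coefficient is $\tr C_k(A^+)$, which is at least $\Pi_k(A^+)$ because $A^+$ is positive definite. By Chebyshev's theorem, a monic polynomial of degree $2k$ reaches modulus at least $(\varepsilon/2)^{2k}$ on $[-\varepsilon,\varepsilon]$. So, for some $h$,
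\[
N^k\Lambda_k(A_h)\ge|\tr C_k(A_h)|\ge(\varepsilon/2)^{2k}e^{cnk}\Lambda_k(A),
\]
and one of the ordered moduli is multiplied by at least $\varepsilon^2e^{cn}/(4N)$.

In each of the last three cases, the choice $\varepsilon=e^{-cn/3}$ proves the lower bound.
\end{proof}

For the inverse, in contrast, the method extends to an open set of parameters where no change of signs gives a TP matrix, namely $-2<\gamma/(\alpha\beta)<-1$. This is case ii) below.

\begin{thm}\label{inv}
Let $A=A(\alpha,\beta;\delta)$, with fixed real parameters and $\delta\ne0$, and put $\omega=\alpha\beta/\delta$.
\begin{itemize}
\item[i)] If $\omega\ge0$, then $\kappa=1$ and $\pinv=O(\log n)$.
\item[ii)] If $\omega<-1$, then $\kappa\le(1-1/|\omega|)^{-2}$ and $\pinv=O(\log n)$.
\item[iii)] If $-1<\omega<0$, then $\pinv\ge cn$ for some $c>0$ and all large $n$.
\end{itemize}
\end{thm}
\begin{proof}
In case i), the array can be made nonnegative by (S1) with $r,s\in\{1,-1\}$, and we use \eqref{pk}. Let $\omega=-v<0$. By \eqref{group} and \eqref{LDU},
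\[
(A^{-1})_{ij}=(-\alpha)^{-i}(-\beta)^{-j}S_{ij}(-v),\qquad S_{ij}(y)=\sum_{l=0}^n\binom li\binom lj y^l,
\]
and $\kappa=\max S_{ij}(v)/|S_{ij}(-v)|$.

If $v>1$, the nonzero terms of $S_{ij}(-v)$ alternate in sign and their moduli grow by a factor of at least $v$. If $R$ is the last modulus, then $|S_{ij}(-v)|\ge(1-1/v)R$ and $S_{ij}(v)\le R/(1-1/v)$. With \eqref{pk}, this proves ii).

If $v<1$, take $j=0$ and use $\sum_{l\ge0}\binom liy^l=y^i/(1-y)^{i+1}$. For $y=\pm v$, the terms with $l>n$ contribute at most
\[
v^{n/2}\sum_{l\ge0}\binom liv^{l/2}\le v^{n/2}(1-\sqrt v)^{-i-1}.
\]
For $i=\lfloor\eta n\rfloor$ with a small fixed $\eta>0$, this is $o(v^i/(1+v)^{i+1})$. Hence
\[
\frac{S_{i0}(v)}{|S_{i0}(-v)|}\sim\Big(\frac{1+v}{1-v}\Big)^{i+1}.
\]
For $\varepsilon\le1/2$, dividing each pivot $\delta^l$ by $1+(-1)^l\varepsilon$ is a $2\varepsilon$-perturbation. It adds $\varepsilon S_{i0}(v)$ to $S_{i0}(-v)$, and iii) follows.
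\end{proof}

\begin{rem}
The case $\omega=-1$ depends on the parity of $n$. For odd $n$ we have $S_{00}(-1)=0$, and so $\pinv=\infty$. For even $n$ we have $S_{00}(-1)=1$. In every other sum the moduli of the terms increase, and the last two have ratio at most $1-1/n$. Thus $\kappa\le N^2$ and $\pinv=O(\log n)$ for even $n$.
\end{rem}

\section{Numerical examples}

The values in this section come from closed formulas. They show that the lower bounds matter at moderate orders.

\subsection{A generalized triangular Pascal matrix}

Let us consider the test matrix $P_{n,1}[3/2]$ of \cite{DOP}. By Lemma \ref{tile}, for $v-q$ even, the tilings of $\frac12,\frac32,\ldots,v-\frac12$ with $q$ monomers have total weight
\[
f(v,q)=\frac{(v+q)!}{4^q\,(v-q)!\,q!}.
\]
The list for the entry $(n,j)$ of the inverse has $n-2$ negative and $j+2$ positive terms. Let $n$, $j$ and $q$ be even, and $m=n-j\ge2$. Tiling the two parts separately and using \eqref{w}, we obtain
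\[
\kappa\ge\frac{f(n-2,q)\,f(j+2,m-q)}{\frac34\binom nm f(m-2,m-2)}.
\]
The choice $(n,j,q)=(50,32,12)$ gives $\kappa>6\cdot10^{10}$ for the largest matrix tested in \cite{DOP}. The choice $(80,50,22)$ gives $\kappa>3\cdot10^{16}$. So $\pinv>53$ for $n=80$, which exceeds the 53 bits of double precision.

\subsection{A lattice path matrix}

Let $A=Lp_n(1,1,-2)=P[1]JP[1]^T$, whose array has all its entries equal to $\pm1$. The entry $A_{ij}$ is the constant term of $(1+z)^i(1-1/z)^j$. On the unit circle $|1+z|$, $|1-z|$ and their product are at most $2$. Hence $|A_{ij}|\le2^n$ and $\|A\|\le N2^n$. Replacing the pivots by $(-1)^i+\varepsilon$ gives $\widetilde A=A+\varepsilon P[1]P[1]^T$, and so
\[
\frac{\sigma_1(\widetilde A)}{\sigma_1(A)}\ge\frac{\varepsilon\binom{2n}n}{N2^n}-1\ge\frac{\varepsilon\,2^n}{2N\sqrt n}-1 .
\]
Thus $\psv\ge n-O(\log n)$. For $n=80$ and $\varepsilon=2^{-53}$, the \emph{largest} singular value is multiplied by more than $9\cdot10^4$. By Proposition \ref{par}, relative errors of the same size in $\alpha$, $\beta$ and $\delta$ change every singular value by a relative amount below $10^{-13}$.

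\section{Conclusions}

For the singular values and eigenvalues of nonsingular lattice path matrices with fixed real parameters, the approach of \cite{DOP} extends only to the cases that reduce to TP or triangular matrices. At every other choice of parameters the bidiagonal decomposition must be known to at least $cn$ bits. For inverses the approach does extend beyond total positivity, and Theorems \ref{tri} and \ref{inv} determine how far.

These lower bounds concern the decomposition as data. They do not predict the rounding errors of a particular program on exactly representable inputs, and they do not exclude algorithms that work directly with $\alpha$, $\beta$ and $\delta$. Proposition \ref{par} shows that conditioning is no obstacle to such an algorithm for the singular values. We leave open whether one exists, for $\alpha\beta\delta<0$, that uses $O(n^3)$ operations in working precision.

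\end{document}
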